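\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\DeclareMathOperator{\diag}{diag}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\gm}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{Worst-Case Threshold Time and Decay Rate of\\ Discrete-Time Networked SEIR Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the discrete-time networked SEIR model, the dominant eigenvalue is known to fall below one eventually, and the infection then decays linearly. We bound the time and the rate explicitly, and show that both bounds are asymptotically optimal. Let the parameters be constant in time, and let $\tau$ bound the longest mean exposed period plus the longest mean infected period. Suppose that every node can be reached, along at most $D$ edges of next-generation weight at least $w\le1$, from a node whose initial exposed level is at least $\varepsilon_0$ times its susceptible level. Put $W=\sum_{g=0}^Dw^{-g}$. Over all such networks, as $\varepsilon_0\to0$, the latest threshold time is $(0.937\ldots+o(1))\,\tau\sqrt{W/\varepsilon_0}$ and the slowest decay factor is $1-(1+o(1))\sqrt{2\varepsilon_0/W}/\tau$.
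\end{abstract}

\section{Introduction}

An outbreak in a closed population ends because it uses up susceptible individuals. For planning, it matters when the decline begins and how fast it proceeds. Both depend on contact and transportation networks that are seldom known in detail, so guarantees that need little information about these networks are valuable.

In this work we give such guarantees for the networked SEIR model of Vrabac, Stern, and Par\'e \cite{vsp}. For an irreducible contact network, \cite[Theorem 2]{vsp} states that the dominant eigenvalue $\lambda_k$ of the infection dynamics decreases, that it is below one from some time $\bar k$ on, and that the infected levels converge linearly to zero. It gives no estimate of $\bar k$ or of the rate. We bound both, allowing transportation layers, directed and reducible networks, and heterogeneous rates. The simplest case is when every node starts with an exposed level of at least $\varepsilon\in(0,1)$ times its susceptible level. With $\tau$ as in the abstract, measured in time steps, we then prove
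\[
\bar k\le\tau\big(C_L\sqrt{2/\varepsilon}+4\big),\qquad C_L:=\max_{\theta\ge0}\frac{\theta}{\cosh\theta}=0.66274\ldots,
\]
for every network size, topology, and set of infection rates for which the model is well defined. The number $C_L$ is the Laplace limit, and no smaller constant is valid. We also bound the distance of every node from its limit at every time, with an asymptotically optimal decay rate. For outbreaks that start at a single node, the bounds involve in addition the length and weight of the paths leaving that node, and the leading constants remain optimal. The main step is a comparison of the effective reproduction number of an arbitrary network with that of a single population.

Earlier results on the threshold in networks are qualitative. The eventual drop of the dominant eigenvalue was shown for the networked SIR model in continuous time in \cite{mei} and in discrete time in \cite{hota}. Khong and Su \cite{khong} obtain stability at the limit, without irreducibility, and final size equations for a broad class of continuous-time models. Herd immunity is also the key to the law of large numbers in \cite{borgs}. For a single population, Hynd, Ikpe, and Pendleton \cite{hynd} bound the SIR threshold time, and the expression $\theta/\cosh\theta$ is implicit in the near-threshold approximation of Kermack and McKendrick \cite{km}. Closest in spirit is the network-independent bound on the prevalence in the SIS model, at or below threshold on undirected graphs, whose proof is presented in \cite{nimfa} and credited there to an anonymous manuscript. That proof also reduces to a scalar equation, by means of a Rayleigh quotient. Our argument uses three known tools: the monotone equation for the cumulative force of infection \cite{diekmann78,dopb}, an inequality of Friedland and Karlin \cite{fk}, and the contraction property of concave positive maps \cite{kras}. To our knowledge, the comparison theorem and the sharp worst-case bounds are new.

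Section~\ref{sec:models} sets up the SEIR model and a comparison model. Section~\ref{sec:analysis} analyzes both and contains the main result, Theorem~\ref{thm:main}. Section~\ref{sec:worst} constructs networks that attain the bounds asymptotically.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. The vectors of zeros and ones are $\0$ and $\1$, and $\rho(\cdot)$ is the spectral radius. Inequalities, products of two vectors, and scalar functions of vectors are understood entrywise. A $1\times1$ matrix is called irreducible if it is nonzero. Superscripts on state variables denote time, with $\infty$ for the limit. Geometric random variables take values in $\{1,2,\dots\}$, and $\E[Z;\mathcal A]$ is the expectation of $Z$ times the indicator of the event $\mathcal A$. The models are deterministic, and expectations are only a way of writing convolutions.

\section{Networked SEIR \& Comparison Models}\label{sec:models}

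This section recalls the model of \cite{vsp}, rewrites it in cumulative variables, and defines a simpler model with which it can be compared.

\subsection{Networked SEIR Model}

The susceptible, exposed, infected, and removed levels of node $i\in[n]$ obey
\begin{subequations}\label{eq:seir}
\begin{align}
s_i^{k+1}&=s_i^k-s_i^kf_i^k,\\
e_i^{k+1}&=(1-h\sigma_i)e_i^k+s_i^kf_i^k,\\
p_i^{k+1}&=(1-h\gamma_i)p_i^k+h\sigma_ie_i^k,\\
r_i^{k+1}&=r_i^k+h\gamma_ip_i^k,
\end{align}
\end{subequations}
where $h$ is the sampling parameter and $f^k=F^Ee^k+F^Pp^k$. A single network with adjacency matrix $A$ and diagonal matrices of infection rates $B^E,B$ corresponds to $F^E=hB^EA$ and $F^P=hBA$. Each transportation network adds a term of the same form to $F^E$ and $F^P$. Put $\sigma=\diag(\sigma_i)$, $\gamma=\diag(\gamma_i)$, and $S^k=\diag(s^k)$.

\begin{assumption}\label{as:basic}
The matrices $F^E,F^P$ are nonnegative, and every row sum of $F^E+F^P$ is less than one. For all $i\in[n]$ we have $0<a\le h\sigma_i\le1$ and $0<b\le h\gamma_i<1$, and the initial levels of node $i$ are nonnegative, sum to one, and satisfy $s_i^0>0$.
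\end{assumption}

For a single network these are the conditions of \cite{vsp}, with names $a,b$ given to the lower bounds. We set $\tau=1/a+1/b$. By induction, the levels of each node stay nonnegative and sum to one, with $0\le f_i^k<1$ and $s_i^k>0$. The sequence $s^k$ is nonincreasing. The sequences $r^k$ and $p^k+r^k$ are bounded and have increments $h\gamma p^k$ and $h\sigma e^k$. Hence $p^k$, $e^k$, and $f^k$ are summable, and $s^\infty>\0$.

The vector $z^k$ obtained by stacking $e^k$ and $p^k$ satisfies $z^{k+1}=M_kz^k$, where
\[
M_k=\begin{bmatrix}I-h\sigma+S^kF^E&S^kF^P\\ h\sigma&I-h\gamma\end{bmatrix}.
\]
For $0\le k\le\infty$ define
\[
\lambda_k=\rho(M_k),\qquad K=F^E(h\sigma)^{-1}+F^P(h\gamma)^{-1},\qquad \cR_k=\rho(KS^k),\qquad N=KS^0.
\]
Thus $N$ is a next-generation matrix and $\cR_k$ is the effective reproduction number. Both $\lambda_k$ and $\cR_k$ are nonincreasing in $k$. The \emph{threshold time} is $\bar k=\inf\{k\ge0:\lambda_k<1\}$.

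No bound on $\bar k$ is possible without some information on how the infection reaches each node. We record this information as follows.

\begin{assumption}\label{as:seed}
Let $\varepsilon_0\in(0,1)$ and $w\in(0,1]$, and let $D\ge0$ be an integer. Call node $j$ a seed if $e_j^0\ge\varepsilon_0s_j^0$, and draw an edge from $j$ to $i$ if $N_{ij}\ge w$. Every node can be reached from a seed by a directed path with at most $D$ edges.
\end{assumption}

The case $D=0$ means that all nodes are seeds. If $F^P$ is irreducible and $e^0\ne\0$, the assumption holds with $D=n-1$ and suitable $\varepsilon_0,w$. Under the hypotheses of \cite[Theorem 2]{vsp}, $F^P$ is irreducible and $p^0\neq\0$, so $e^1\ne\0$. Every trajectory covered by that theorem therefore satisfies Assumption~\ref{as:seed} once the time origin is moved by at most one step.

For $R>0$, let $\Lambda(R)$ be the larger root of
\begin{equation}\label{eq:Lambda}
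(\lambda-1+a)(\lambda-1+b)=abR.
\end{equation}
The function $\Lambda$ is increasing and exceeds $\max\{1-a,1-b\}$, and $\Lambda(1)=1$. Expanding \eqref{eq:Lambda} gives
\begin{equation}\label{eq:Lambda2}
\Lambda(R)=1-\frac{1-R}{\tau}-\frac{(\Lambda(R)-1)^2}{a+b}.
\end{equation}
The first part of the next lemma is the usual next-generation criterion \cite{lischneider}.

\begin{lemma}\label{lem:spec}
Let Assumption~\ref{as:basic} hold and let $0\le k\le\infty$.
\begin{enumerate}
\item[1)] $\lambda_k<1$ if and only if $\cR_k<1$.
\item[2)] If $0<R<1$ and $\cR_k\le R$, then $\lambda_k\le\Lambda(R)$.
\item[3)] If $F^E=0$, $h\sigma=aI$, $h\gamma=bI$, and $\cR_k>0$, then $\lambda_k=\Lambda(\cR_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda>\max\{1-a,1-b\}$ write $\lambda I-M_k=V-J$, where
\[
V=\begin{bmatrix}(\lambda-1)I+h\sigma&0\\-h\sigma&(\lambda-1)I+h\gamma\end{bmatrix},\qquad
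J=\begin{bmatrix}S^kF^E&S^kF^P\\0&0\end{bmatrix}.
\]
Here $V^{-1}\ge0$ and $J\ge0$. By the regular splitting theorem \cite[Ch.~3]{varga}, $\rho(JV^{-1})<1$ if and only if $V-J$ has a nonnegative inverse, that is, if and only if $\lambda_k<\lambda$. Block multiplication gives $\rho(JV^{-1})=\rho(K_\lambda S^k)$, where
\[
K_\lambda=\Big[F^E(h\sigma)^{-1}+F^P(h\gamma)^{-1}\diag\Big(\frac{h\gamma_i}{\lambda-1+h\gamma_i}\Big)\Big]\diag\Big(\frac{h\sigma_i}{\lambda-1+h\sigma_i}\Big).
\]
Taking $\lambda=1$ proves 1). For $\lambda\le1$, the function $t/(\lambda-1+t)$ is at least one and nonincreasing on $t>1-\lambda$. Therefore
\[
K_\lambda\le\frac{ab}{(\lambda-1+a)(\lambda-1+b)}\,K.
\]
In case 2) this gives $\lambda_k<\lambda$ for all $\lambda\in(\Lambda(R),1]$. In case 3) the last display is an equality for every $\lambda>\max\{1-a,1-b\}$, so that $\lambda_k<\lambda$ exactly when $\lambda>\Lambda(\cR_k)$.
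\end{proof}

\subsection{Cumulative Form}

Let $X$ and $Y$ be independent geometric variables with parameters $a$ and $b$, and let $G=X+Y$, so that $\E G=\tau$. Define
\begin{equation}\label{eq:const}
k_0=\lfloor2\tau\rfloor,\qquad L=k_0\lceil\log_2(1/\varepsilon_0)\rceil,\qquad m=DL,\qquad
\omega=w(1-\varepsilon_0)^2,\qquad\varepsilon=\frac{\varepsilon_0}{\sum_{g=0}^D\omega^{-g}}.
\end{equation}
If $D=0$, then $m=0$ and $\varepsilon=\varepsilon_0$. For an integer $t\ge0$, the law of $G-t$ given $G>t$ is a mixture of the laws of $G$ and $Y$. Hence $\PP(G>t+t')\le\PP(G>t)\PP(G>t')$ for integers $t,t'\ge0$. Together with Markov's inequality, this gives
\begin{equation}\label{eq:tail}
\PP(G>k_0)\le\tfrac12,\qquad\PP(G>k+L)\le\varepsilon_0\PP(G>k)\quad(k\ge0).
\end{equation}

The cumulative force of infection and the relative cumulative number of cases are
\[
y^k=\sum_{l=0}^{k-1}f^l,\qquad c_i^k=\frac{e_i^0+s_i^0-s_i^k}{s_i^0}\qquad(k\ge0),
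\]
with $c^k=\0$ for $k<0$. Both sequences are nondecreasing and bounded.

\begin{lemma}\label{lem:renewal}
Let Assumption~\ref{as:basic} hold and put $\zeta=F^P(h\gamma)^{-1}p^0$. For all $k\ge0$,
\begin{align}
y^k&\ge N\,\E c^{k-G}+\PP(G\le k)\zeta,\label{eq:ren-y}\\
r^k-r^0&\ge S^0\,\E c^{k-G}+\PP(G\le k)p^0.\label{eq:ren-r}
\end{align}
Both relations become equalities in the limit $k\to\infty$.
\end{lemma}

\begin{proof}
Let $u_j^k=h\sigma_j\sum_{l<k}e_j^l$ and $v_j^k=h\gamma_j\sum_{l<k}p_j^l=r_j^k-r_j^0$. By \eqref{eq:seir}, $e_j^k=s_j^0c_j^k-u_j^k$ and $p_j^k=p_j^0+u_j^k-v_j^k$. Thus
\[
u_j^{k+1}=(1-h\sigma_j)u_j^k+h\sigma_js_j^0c_j^k,\qquad
v_j^{k+1}=(1-h\gamma_j)v_j^k+h\gamma_j(p_j^0+u_j^k).
\]
If $X_j,Y_j$ are independent geometric variables with parameters $h\sigma_j,h\gamma_j$, the solution is
\[
u_j^k=s_j^0\,\E c_j^{k-X_j},\qquad v_j^k=s_j^0\,\E c_j^{k-X_j-Y_j}+p_j^0\,\PP(Y_j\le k).
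\]
Moreover, $y^k=F^E(h\sigma)^{-1}u^k+F^P(h\gamma)^{-1}v^k$. The inequalities follow because $c^k$ is nondecreasing and $G$ stochastically dominates $X_j+Y_j$. Letting $k\to\infty$ in the exact formulas gives the equalities.
\end{proof}

The next lemma shows that from time $m$ on we may treat every node as seeded at level $\varepsilon$. Each node spends part of its early cases on infecting the next node along a path, and keeps an amount $\varepsilon$ as its own seed.

\begin{lemma}\label{lem:restart}
Let Assumptions~\ref{as:basic} and~\ref{as:seed} hold. There are a matrix $\hat N$ with $0\le\hat N\le N$, a vector $\hat\zeta\ge\0$, and convergent nonnegative sequences $\hat s^k,\hat y^k,\hat c^k$, with $\hat c^k$ nondecreasing and $\hat c^k=\0$ for $k<0$, such that for all $k\ge0$ and $i\in[n]$,
\begin{subequations}
\begin{gather}
KS^{m+k}=\hat N\diag(\hat s^k),\label{eq:h1}\\
\hat y^k\ge\hat N\,\E\hat c^{k-G}+\PP(G\le k)\hat\zeta,\qquad\hat y^\infty=\hat N\hat c^\infty+\hat\zeta,\label{eq:h2}\\
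\hat s_i^k\le\exp(-\hat y_i^k),\qquad\hat c_i^k\ge1+\varepsilon-\hat s_i^k\ge\varepsilon,\label{eq:h3}\\
\hat c_i^\infty-\hat c_i^k\le\hat s_i^k\min\{1,\hat y_i^\infty-\hat y_i^k\},\label{eq:h4}\\
c_i^{m+k}/c_i^\infty\ge\hat c_i^k/\hat c_i^\infty.\label{eq:h5}
\end{gather}
\end{subequations}
\end{lemma}

\begin{proof}
Let $g(i)\le D$ be the distance from the set of seeds to $i$ in the graph of Assumption~\ref{as:seed}. Put $\kappa_g=\varepsilon\sum_{l=0}^{D-g}\omega^{-l}$ for $0\le g\le D$. Then $\varepsilon=\kappa_D\le\kappa_g\le\kappa_0=\varepsilon_0$, and $\kappa_{g+1}=\omega(\kappa_g-\varepsilon)$ for $g<D$. Define $q_i=\kappa_{g(i)}-\varepsilon$. Let $\chi_i=0$ if $i$ is a seed, and $\chi_i=-\log(1-\kappa_{g(i)})$ otherwise.

If $g(i)\ge1$, choose $j$ with $g(j)=g(i)-1$ and $N_{ij}\ge w$. Then
\begin{equation}\label{eq:chi}
\chi_i\le\frac{\kappa_{g(i)}}{1-\varepsilon_0}=(1-\varepsilon_0)wq_j\le(1-\varepsilon_0)N_{ij}q_j.
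\end{equation}
In particular, $\chi\le(1-\varepsilon_0)Nq$. We show by induction on $g(i)$ that
\begin{equation}\label{eq:spread}
y_i^{g(i)L}\ge\chi_i,\qquad c_i^{g(i)L}\ge\kappa_{g(i)}.
\end{equation}
This is clear for seeds. Otherwise, with $j$ as above, \eqref{eq:ren-y}, \eqref{eq:tail}, and \eqref{eq:chi} give $y_i^{g(i)L}\ge N_{ij}c_j^{g(j)L}\PP(G\le L)\ge\chi_i$. The second inequality follows from $s_i^k\le s_i^0\exp(-y_i^k)$.

For $k\ge0$ set
\[
\hat y^k=y^{m+k}-\chi,\qquad\hat s_i^k=\exp(\chi_i)\,s_i^{m+k}/s_i^0,\qquad\hat c^k=\exp(\chi)(c^{m+k}-q),
\]
and let $\hat N=N\diag(\exp(-\chi))$ and $\hat\zeta=\zeta+Nq-\chi$. All of these are nonnegative by \eqref{eq:chi} and \eqref{eq:spread}. Identity \eqref{eq:h1} and the first part of \eqref{eq:h3} are immediate. For seeds and non-seeds alike, $1+e_i^0/s_i^0-q_i\ge\varepsilon+\exp(-\chi_i)$, which gives the rest of \eqref{eq:h3}. Inequality \eqref{eq:h4} follows from
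\[
\hat c_i^\infty-\hat c_i^k=\hat s_i^k\Big(1-\prod_{l\ge m+k}(1-f_i^l)\Big),
\]
and \eqref{eq:h5} follows from $q\ge\0$.

It remains to prove \eqref{eq:h2}. Since $q_j=0$ when $g(j)=D$, \eqref{eq:spread} implies $c^l\ge q$ for all $l\ge m-L$. Hence \eqref{eq:ren-y} gives
\[
\hat y^k\ge\hat N\,\E\hat c^{k-G}+\PP(G\le k+L)Nq-\chi+\PP(G\le k)\zeta.
\]
By \eqref{eq:tail}, $\PP(G\le k+L)\ge1-\varepsilon_0+\varepsilon_0\PP(G\le k)$. As $(1-\varepsilon_0)Nq-\chi\ge\0$, the two middle terms are together at least $\PP(G\le k)(Nq-\chi)$. The identity for $\hat y^\infty$ is the limiting case of \eqref{eq:ren-y}.
\end{proof}

\subsection{Comparison Model}

Let $\varphi(x)=1+\varepsilon-\exp(-x)$. For a nonnegative square matrix $C$, define vectors $x^k=x^k(C)$ recursively by
\begin{equation}\label{eq:comp}
x^k=C\,\E\big[\varphi(x^{k-G});G\le k\big],\qquad k\ge0.
\end{equation}
When $C$ is a scalar $R$, this is a discrete-time Kermack--McKendrick model of one population in exponential form \cite{dopb}. Its effective reproduction number is $R\exp(-x^k(R))$.

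We have $x^0=\0$, and for $k\ge1$,
\begin{equation}\label{eq:incr}
x^k-x^{k-1}=C\Big(\PP(G=k)\,\varepsilon\1+\sum_{l=1}^{k-1}\PP(G=k-l)\big(\varphi(x^l)-\varphi(x^{l-1})\big)\Big).
\end{equation}
Because $\varphi$ is increasing, induction shows that $x^k$ is nondecreasing. Induction also gives the \emph{comparison principle}: a sequence that satisfies \eqref{eq:comp} for $0\le k\le T$ with ``$\ge$'' in place of ``$=$'' is at least $x^k(C)$ for those $k$.

\section{Analysis of Models}\label{sec:analysis}

We first reduce the comparison model to one population and estimate its threshold time. We then transfer the results to the SEIR model.

\subsection{Comparison Model}

Let $Q$ be nonnegative and irreducible, with positive left and right Perron vectors $v'$ and $v$ normalized so that the weights $\mu_i=v_i'v_i$ sum to one. For $u\ge\0$ let $\gm u=\prod_iu_i^{\mu_i}$. We recall the following inequalities with their short proof.

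\begin{lemma}[Friedland and Karlin \cite{fk}]\label{lem:fk}
For $u\ge\0$ we have $\gm{Qu}\ge\rho(Q)\gm u$. For $u>\0$ we have $\rho(Q\diag(u))\ge\rho(Q)\gm u$.
\end{lemma}

\begin{proof}
The matrix $P_{ij}=Q_{ij}v_j/(\rho(Q)v_i)$ is row stochastic with stationary vector $\mu$. By the inequality of arithmetic and geometric means, $(Qu)_i/(\rho(Q)v_i)\ge\prod_j(u_j/v_j)^{P_{ij}}$. Raising this to the power $\mu_i$ and multiplying over $i$ gives the first claim. For the second, apply the first to $u\tilde v$, where $\tilde v>\0$ is a right Perron vector of $Q\diag(u)$.
\end{proof}

\begin{theorem}\label{thm:envelope}
For every nonnegative square matrix $C$ and every $T\ge0$,
\[
\rho\Big(C\diag\big(\exp(-x^T(C))\big)\Big)\le\max_{0\le R\le\rho(C)}R\exp(-x^T(R)).
\]
\end{theorem}

\begin{proof}
Both sides are continuous in $C$, so we may assume that all entries of $C$ are positive. Write $x^k=x^k(C)$ and $Q=C\diag(\exp(-x^T))$, and form $\gm\cdot$ with the Perron vectors of this $Q$.

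The idea is to measure the susceptible levels relative to time $T$, which removes all negative coefficients from the dynamics. Let $d^k=x^k-x^{k-1}\ge\0$ and $d=(d^1,\dots,d^T)$. Define
\[
\Psi_0(d)=\varepsilon\exp(d^1+\dots+d^T),\qquad
\Psi_l(d)=\big(\exp(d^l)-1\big)\exp(d^{l+1}+\dots+d^T)\quad(1\le l\le T).
\]
For scalar or vector arguments, a telescoping sum gives
\begin{equation}\label{eq:tele}
\sum_{l=0}^k\Psi_l(d)=\exp(d^1+\dots+d^T)\,\varphi(d^1+\dots+d^k),\qquad0\le k\le T.
\end{equation}
Thus \eqref{eq:incr} reads
\begin{equation}\label{eq:posy}
d^k=Q\sum_{l=0}^{k-1}\PP(G=k-l)\Psi_l(d),\qquad1\le k\le T.
\end{equation}

The mean $\gm\cdot$ is monotone, homogeneous of degree one, and multiplicative. By H\"older's inequality it is also superadditive. Each $\Psi_l$ is a convergent power series with nonnegative coefficients. Applying these properties to its partial sums yields $\gm{\Psi_l(d)}\ge\Psi_l(\bar d)$, where $\bar d^k=\gm{d^k}$. Therefore \eqref{eq:posy} and Lemma~\ref{lem:fk} give
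\[
\bar d^k\ge\rho(Q)\sum_{l=0}^{k-1}\PP(G=k-l)\Psi_l(\bar d).
\]
Put $\bar x^k=\bar d^1+\dots+\bar d^k$ and $R=\rho(Q)\exp(\bar x^T)$. Summing the last inequality and using \eqref{eq:tele}, we get
\[
\bar x^k\ge R\,\E\big[\varphi(\bar x^{k-G});G\le k\big],\qquad0\le k\le T.
\]
By the comparison principle, $\bar x^T\ge x^T(R)$, so $\rho(Q)\le R\exp(-x^T(R))$. Finally, the inequality for $\Psi_0$ says that $\gm{\exp(x^T)}\ge\exp(\bar x^T)$. Hence Lemma~\ref{lem:fk} gives $\rho(C)=\rho(Q\diag(\exp(x^T)))\ge R$.
\end{proof}

The scalar estimate rests on an elementary integral. For $\eta>0$ and $\delta=\sqrt{2\eta}\sinh\theta$ with $\theta\ge0$,
\begin{equation}\label{eq:integral}
\int_0^\delta\frac{dx}{\eta+\delta x-x^2/2}=\int_0^\delta\frac{2\,du}{2\eta\cosh^2\theta-u^2}=\sqrt{\frac2\eta}\,\frac{\theta}{\cosh\theta}.
\end{equation}

\begin{lemma}\label{lem:scalar}
If $R\ge0$ and $R\exp(-x^T(R))\ge1$, then $T+1\le\tau\big(C_L\sqrt{2/\varepsilon}+4\big)$.
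\end{lemma}

\begin{proof}
Let $\delta=\log R$ and $x^k=x^k(R)$, so that $0\le x^k\le\delta$ for $k\le T$. The function $H(x)=R\varphi(x)-x$ has $H(0)=R\varepsilon\ge\varepsilon$ and $H'(x)=\exp(\delta-x)-1\ge\delta-x$. On $[0,\delta]$ it is therefore positive, nondecreasing, and at least $\varepsilon+\delta x-x^2/2$.

Put $\Delta_0=H(0)$ and $\Delta_l=H(x^l)-H(x^{l-1})\ge0$ for $1\le l\le T$. Let $\Gamma_j$ be the $j$th partial sum of a sequence of independent copies of $G$, and let $U(t)=\sum_{j\ge1}\PP(\Gamma_j\le t)$. Iterating $x^k=\E[x^{k-G}+H(x^{k-G});G\le k]$ gives, for $k\le T$,
\[
x^k=\sum_{j\ge1}\E\big[H(x^{k-\Gamma_j});\Gamma_j\le k\big]=\sum_{l=0}^k\Delta_lU(k-l).
\]
For an integer $t\ge0$, the first $\Gamma_j$ that exceeds $t$ is at least $t+1$, and by Wald's identity its mean is $\tau(U(t)+1)$. Hence $U(t)\ge((t+1)/\tau-1)_+$. It follows that
\[
x^k\ge Z(t_k)\quad(k\le T),\qquad\text{where }\ Z(t)=\sum_{l=0}^T\Delta_l\Big(t-\frac l\tau\Big)_+,\quad t_k=\frac{k+1}{\tau}-1.
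\]

We may assume that $t_T>0$. The function $Z$ is nondecreasing and piecewise linear, it vanishes for $t\le0$, and $Z(t_T)\le\delta$. For almost every $t\in(0,t_T)$, the index $k=\lfloor\tau t\rfloor\le T$ satisfies $Z'(t)=H(x^k)$ and $t_k>t-1$. Thus $Z'(t)\ge H(Z(t-1))$. Using $u\ge1+\log u$, we obtain
\[
\int_0^\delta\frac{dx}{H(x)}\ge\int_0^{t_T}\frac{H(Z(t-1))}{H(Z(t))}\,dt
\ge t_T+\log H(0)-\int_{t_T-1}^{t_T}\log H(Z(t))\,dt
\ge t_T-\log\frac{H(\delta)}{H(0)}.
\]
Furthermore,
\[
\frac{H(\delta)}{H(0)}=1+\frac1\varepsilon\int_0^\delta u\exp(-u)\,du\le1+\frac{\min\{\delta^2/2,1\}}{\varepsilon}.
\]
Write $\delta=\sqrt{2\varepsilon}\sinh\theta$. By \eqref{eq:integral},
\[
\frac{T+1}{\tau}\le1+\sqrt{\frac2\varepsilon}\,\frac{\theta}{\cosh\theta}+\log\min\Big\{\cosh^2\theta,\,1+\frac1\varepsilon\Big\}.
\]
If $\theta\le2.1$, the logarithm is less than $3$ and the claim follows. If $\theta>2.1$, then $\theta/\cosh\theta<0.51<C_L-0.15$, so the middle term is at most $C_L\sqrt{2/\varepsilon}-\varepsilon^{-1/2}/5$. The tangent to $\log$ at $10$ gives $\log(1+1/\varepsilon)\le2\log(1+\varepsilon^{-1/2})\le3+\varepsilon^{-1/2}/5$, and the claim follows again.
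\end{proof}

\subsection{SEIR Model}

Recall $m$ and $\varepsilon$ from \eqref{eq:const}. Define $\bar R\in(0,1)$ and $\bar\lambda$ by
\begin{equation}\label{eq:Rbar}
\bar R-1-\log\bar R=\log(1+\varepsilon),\qquad\bar\lambda=\Lambda(\bar R).
\end{equation}
As $\varepsilon\to0$, we have $\bar R=1-\sqrt{2\varepsilon}+O(\varepsilon)$. The numbers $m,\varepsilon,\bar R,\bar\lambda$ depend only on $a,b,\varepsilon_0,w,D$.

\begin{theorem}\label{thm:main}
Let the model \eqref{eq:seir} satisfy Assumptions~\ref{as:basic} and~\ref{as:seed}. Then
\begin{enumerate}
\item[1)] $\cR_{m+k}\le\max_{0\le R\le\cR_0}R\exp(-x^k(R))$ for all $k\ge0$;
\item[2)] the threshold time satisfies $\bar k\le m+\tau\big(C_L\sqrt{2/\varepsilon}+4\big)$;
\item[3)] $\cR_\infty\le\bar R$ and $\lambda_\infty\le\bar\lambda\le1-(1-\bar R)/\tau$;
\item[4)] for all $k\ge0$ and $i\in[n]$,
\[
(s_i^k-s_i^\infty)+e_i^k+p_i^k\le\frac{3}{\varepsilon\bar R^3}\,\bar\lambda^{\,k-m};
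\]
\item[5)] if, in addition, $F^P$ is irreducible, then $\lambda_\infty^{-k}z^k$ converges to a vector with positive entries, so $p_i^{k+1}/p_i^k\to\lambda_\infty$ for all $i\in[n]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take the parts in order, using the sequences of Lemma~\ref{lem:restart}.

1) By \eqref{eq:h3}, $\hat c^k\ge\varphi(\hat y^k)$ for $k\ge0$. Hence \eqref{eq:h2} and the comparison principle give $\hat y^k\ge x^k(\hat N)$. By \eqref{eq:h1} and \eqref{eq:h3},
\[
\cR_{m+k}\le\rho\Big(\hat N\diag\big(\exp(-x^k(\hat N))\big)\Big).
\]
Now apply Theorem~\ref{thm:envelope}, noting that $\rho(\hat N)\le\rho(N)=\cR_0$.

2) Suppose that $\lambda_{m+T}\ge1$ for some $T\ge0$. Then $\cR_{m+T}\ge1$ by Lemma~\ref{lem:spec}. By 1) and Lemma~\ref{lem:scalar}, $T+1\le\tau(C_L\sqrt{2/\varepsilon}+4)$. So $\bar k$ is finite, and if $\bar k>m$ we may take $T=\bar k-m-1$.

3) By \eqref{eq:Rbar}, $(1+\varepsilon)\exp(y)=\exp(y-1+\bar R)/\bar R\ge1+y/\bar R$ for all real $y$. Since $\hat s_i^k\exp(\hat y_i^k)\le1$, \eqref{eq:h3} gives
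\begin{equation}\label{eq:elastic}
\hat c_i^k\ge\hat s_i^k\big((1+\varepsilon)\exp(\hat y_i^k)-1\big)\ge\hat s_i^k\hat y_i^k/\bar R.
\end{equation}
Letting $k\to\infty$ and using \eqref{eq:h2}, we find $\diag(\hat s^\infty)\hat N\hat c^\infty\le\bar R\,\hat c^\infty$. The vector $\hat c^\infty$ is positive, so $\cR_\infty=\rho(\diag(\hat s^\infty)\hat N)\le\bar R$. The other inequalities follow from Lemma~\ref{lem:spec} and \eqref{eq:Lambda2}.

4) We track the fraction of the outbreak that is complete at the slowest node. For $k\in\mathbb Z$ let
\[
\alpha_k=\min_i\frac{\hat c_i^k}{\hat c_i^\infty},\qquad u_k=\E\alpha_{k-X},\qquad\xi_k=\E\alpha_{k-G}.
\]
The sequence $\alpha_k$ is nondecreasing and vanishes for $k<0$. For $k\ge0$ it lies in $[\varepsilon/(1+\varepsilon),1]$, because $\hat c_i^k\ge\varepsilon$ and $\hat c_i^\infty-\hat c_i^k\le1$. Hence $\xi_k\le\PP(G\le k)$, and by \eqref{eq:tail},
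\begin{equation}\label{eq:start}
u_k\ge\xi_k\ge\frac{\varepsilon}{2(1+\varepsilon)},\qquad k\ge k_0.
\end{equation}
Let $\psi(t)=1/t-1$ and $k\ge k_0$. From \eqref{eq:h2} we get $\hat y^k\ge\xi_k\hat y^\infty$. Then \eqref{eq:h4} and \eqref{eq:elastic} give
\[
\hat c_i^\infty-\hat c_i^k\le\psi(\xi_k)\,\hat s_i^k\hat y_i^k\le\bar R\,\psi(\xi_k)\,\hat c_i^k,
\]
that is, $\psi(\alpha_k)\le\bar R\,\psi(\xi_k)$. We have $u_{k+1}=(1-a)u_k+a\alpha_k$ and $\xi_{k+1}=bu_k+(1-b)\xi_k$. Since $\psi$ is convex,
\[
\begin{bmatrix}\psi(u_{k+1})\\\psi(\xi_{k+1})\end{bmatrix}\le
\begin{bmatrix}1-a&a\bar R\\b&1-b\end{bmatrix}
\begin{bmatrix}\psi(u_k)\\\psi(\xi_k)\end{bmatrix}.
\]
By \eqref{eq:Lambda}, this nonnegative matrix has the eigenvalue $\bar\lambda$ with eigenvector $(a\bar R/(\bar\lambda-1+a),\,1)^\top$, and both entries of the eigenvector are at least $\bar R$. By \eqref{eq:start}, $\psi(u_{k_0})$ and $\psi(\xi_{k_0})$ are at most $3/\varepsilon$. Therefore
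\begin{equation}\label{eq:xi}
1-\xi_k\le\frac{3}{\varepsilon\bar R}\,\bar\lambda^{\,k-k_0}
\end{equation}
for $k\ge k_0$, because $1-\xi_k\le\psi(\xi_k)$. For $k<k_0$ the right side exceeds one, so \eqref{eq:xi} holds for all $k\in\mathbb Z$. Jensen's inequality gives
\[
\bar\lambda^{-\tau}\le\E\bar\lambda^{-G}=\frac{ab}{(\bar\lambda-1+a)(\bar\lambda-1+b)}=\frac1{\bar R},
\]
and thus $\bar\lambda^{-k_0}\le\bar R^{-2}$.

By \eqref{eq:h5}, $c^l\ge\alpha_{l-m}c^\infty$ for all $l\in\mathbb Z$. Hence \eqref{eq:ren-r} and its limiting case give
\[
r^k-r^0\ge\xi_{k-m}(S^0c^\infty+p^0)=\xi_{k-m}(r^\infty-r^0).
\]
Consequently, $(s_i^k-s_i^\infty)+e_i^k+p_i^k=r_i^\infty-r_i^k\le1-\xi_{k-m}$, and \eqref{eq:xi} completes the proof of 4).

5) This is a standard perturbation argument. Since $s^\infty>\0$ and $h\gamma_i<1$, the matrix $M_\infty$ is irreducible and has a positive diagonal entry, so it is primitive. The powers of $\tilde M=M_\infty/\lambda_\infty$ therefore converge to a matrix $\Pi$ with positive entries. The matrices $E_k=(M_k-M_\infty)/\lambda_\infty$ are nonnegative, and they are summable by 4). The vectors $\tilde z^k=\lambda_\infty^{-k}z^k$ satisfy
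\[
\tilde z^k=\tilde M^kz^0+\sum_{l<k}\tilde M^{k-1-l}E_l\tilde z^l,
\]
so they are bounded by the discrete Gronwall inequality. By dominated convergence, $\tilde z^k\to\Pi(z^0+\sum_lE_l\tilde z^l)$. This limit is positive because $z^0\ne\0$.
\end{proof}

For example, let $h\sigma_i\ge0.4$, $h\gamma_i\ge0.3$, and $e_i^0\ge0.01s_i^0$ for all $i$. Then 2) gives $\lambda_k<1$ for all $k\ge78$ on every network that satisfies Assumption~\ref{as:basic}. When $F^P=0$, the pair $(s^k,e^k)$ follows the networked SIR model of \cite{hota} with recovery rates $\sigma_i$, so parts 1)--4) also give bounds for that model.

\section{Worst-Case Networks}\label{sec:worst}

We now show that the leading terms in parts 2) and 3) of Theorem~\ref{thm:main} are optimal. In view of part 5), the same is true of the rate in part 4).

\begin{theorem}\label{thm:sharp}
Fix $a\in(0,1]$, $b\in(0,1)$, $w\in(0,1]$, and an integer $D\ge0$, and let $W=\sum_{g=0}^Dw^{-g}$. Take suprema over all $n$ and all models that satisfy Assumptions~\ref{as:basic} and~\ref{as:seed}. As $\varepsilon_0\to0$,
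\begin{enumerate}
\item[1)] $\sup\bar k=\tau C_L\sqrt{2W/\varepsilon_0}+O\big(1+D\log(1/\varepsilon_0)\big)$,
\item[2)] $\sup\lambda_\infty=1-\sqrt{2\varepsilon_0/W}/\tau+O(\varepsilon_0)$,
\end{enumerate}
where the implied constants depend only on $a,b,w,D$. Up to these error terms, each supremum is attained by a model with $D+1$ nodes, one seed, $F^E=0$, and $F^P$ irreducible.
\end{theorem}

\begin{proof}
Let $\eta=\varepsilon_0/W$. Since $\varepsilon=\eta(1+O(\eta))$, the upper bounds follow from Theorem~\ref{thm:main}.

For the lower bounds, label the nodes $0,\dots,D$ and define a row stochastic matrix $P$ by
\[
P_{0,D}=1,\qquad P_{g,g-1}=w,\quad P_{g,D}=1-w\quad(1\le g\le D),
\]
with all other entries zero. It is irreducible, and its stationary vector is $\pi_g=w^{-g}/W$. Fix $\theta\ge0$ and put $\delta=\sqrt{2\eta}\sinh\theta$ and $R=\exp(\delta)$. Take
\[
h\sigma=aI,\qquad h\gamma=bI,\qquad F^E=0,\qquad F^P=bR(1+\varepsilon_0)P.
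\]
Let $s_i^0=1/(1+\varepsilon_0)$ for all $i$. The remaining initial mass is exposed at node $0$ and removed at the other nodes. Then $N=RP$, and both assumptions hold for small $\varepsilon_0$ because $b<1$.

Put $\ell_i^k=\log(s_i^0/s_i^k)$ and $V_k=(1+\varepsilon_0)\pi^\top(e^k+p^k)$. Using $\pi^\top P=\pi^\top$, we have
\begin{equation}\label{eq:V}
V_0=\eta,\qquad V_{k+1}-V_k=\sum_i\pi_i\big(\exp(-\ell_i^k)-\exp(-\delta)\big)f_i^k,\qquad\pi^\top f^k\le RV_k.
\end{equation}

1) Choose $\theta$ with $\theta/\cosh\theta=C_L$. Let $k_1$ be the first $k$ with $\max_i\ell_i^k>\delta$. For $k<k_1$ we have $KS^k\ge P$, so $\cR_k\ge1$. Hence $k_1\le\bar k=O(\eta^{-1/2})$. By \eqref{eq:V}, $V_k\le V_{k+1}\le RV_k$ for $k<k_1$. Since $R^{k_1}=O(1)$, we get $V_k\ge\eta$ and $z^k=O(\eta)$ for $k\le k_1$. All estimates below are uniform in $k$.

For $k<k_1$ we have $M_k=M+O(\eta^{1/2})$, where
\[
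M=\begin{bmatrix}(1-a)I&bP\\aI&(1-b)I\end{bmatrix}.
\]
The matrix $M$ is primitive and does not depend on $\eta$. Its Perron root is one, with left eigenvector $(\pi^\top,\pi^\top)$ and right eigenvector $v=\tau^{-1}(\1^\top/a,\1^\top/b)^\top$, whose product is one. So $M^k=v(\pi^\top,\pi^\top)+O(\vartheta^k)$ for some $\vartheta\in(0,1)$. From $z^{k+1}=Mz^k+O(\eta^{3/2})$ we conclude that $(1+\varepsilon_0)z^k=V_kv+O(\eta\vartheta^k+\eta^{3/2})$, and hence
\begin{equation}\label{eq:f}
f_i^k=V_k/\tau+O(\eta\vartheta^k+\eta^{3/2}),\qquad k\le k_1.
\end{equation}

Let $Z_k=\tau^{-1}\sum_{l<k}V_l$. Summing \eqref{eq:f} and using $-\log(1-f_i^l)=f_i^l+O(\eta^2)$ gives $\ell_i^k=Z_k+O(\eta)$ for all $i$ and $k\le k_1$. As $Z_{k+1}-Z_k=O(\eta)$, the definition of $k_1$ yields $Z_{k_1}=\delta+O(\eta)$. Put $H_0(x)=\eta+\delta x-x^2/2$. For $k<k_1$, \eqref{eq:V} and \eqref{eq:f} give
\begin{align*}
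V_{k+1}-V_k&=(\delta-Z_k)(Z_{k+1}-Z_k)+O(\eta^{3/2}\vartheta^k+\eta^2)\\
&=H_0(Z_{k+1})-H_0(Z_k)+O(\eta^{3/2}\vartheta^k+\eta^2).
\end{align*}
Summing, $V_k=H_0(Z_k)+O(\eta^{3/2})$. The interval $[Z_k,Z_{k+1}]$ has length $V_k/\tau$, and on it $H_0'=O(\eta^{1/2})$, so $H_0=V_k(1+O(\eta^{1/2}))$ there. Therefore
\[
\frac{k_1}{\tau}\big(1+O(\eta^{1/2})\big)=\int_0^{Z_{k_1}}\frac{dx}{H_0(x)}=C_L\sqrt{2/\eta}+O(1),
\]
where we used \eqref{eq:integral} and $H_0\ge\eta$ on $[0,2\delta]$. Thus $\bar k\ge k_1\ge\tau C_L\sqrt{2/\eta}-O(1)$.

2) Choose $\theta=0$, so that $N=P$. By \eqref{eq:V}, $V_k$ is nonincreasing. Hence $f^k=O(\eta)$ for all $k$, and $\ell^\infty\le(1+O(\eta))y^\infty$. Lemma~\ref{lem:renewal} gives $y^\infty=Pc^\infty$. With $\bar\ell=\pi^\top\ell^\infty$, Jensen's inequality yields
\[
\bar\ell\le(1+O(\eta))\,\pi^\top c^\infty\le(1+O(\eta))\big(\eta+1-\exp(-\bar\ell)\big).
\]
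So $\bar\ell=O(1)$ and $\bar\ell-1+\exp(-\bar\ell)\le\eta+O(\eta)(\eta+\bar\ell)$. This gives first $\bar\ell=O(\eta^{1/2})$ and then $\bar\ell\le\sqrt{2\eta}+O(\eta)$. Lemma~\ref{lem:fk} with $Q=P$ and $\mu=\pi$ shows that $\cR_\infty\ge\exp(-\bar\ell)$. By part 3) of Lemma~\ref{lem:spec}, and since $\Lambda$ is smooth with $\Lambda'(1)=1/\tau$,
\[
\lambda_\infty=\Lambda(\cR_\infty)\ge\Lambda(\exp(-\bar\ell))\ge1-\sqrt{2\eta}/\tau-O(\eta).\qedhere
\]
\end{proof}

\section{Conclusion}

We have given explicit bounds on the threshold time and on the convergence of the discrete-time networked SEIR model. They use only lower bounds on the transition rates, on the initial exposure, and on the weights of paths of bounded length from the seeds. For small initial exposure, the leading terms of the threshold time and of the decay rate are the best possible. We do not claim that the additive terms in the threshold bound or the prefactor in the decay bound are optimal. Sharpening them, and allowing the networks to vary in time, are natural next steps.

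\end{document}
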